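# Greedy Local Search for Shallow ReLU Networks Can Be as Slow as Brute Force

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow ReLU network with $m$ hidden units can be trained on $N$ examples in $\mathbb R^d$ by solving one convex problem for each of its $O(N^{md})$ activation patterns. Matena and Raffel identified these patterns with the vertices of a zonotope, proposed a greedy walk along its edges in place of enumeration, and left the length of the walk open. We show that the walk can be as slow as enumeration. For every $m\ge1$, $d\ge2$ and $N\ge 27md$, we construct an open set of datasets on which it takes at least $(N/(6md))^{md}$ steps. For fixed $m$ and $d$, it therefore visits a constant fraction of all vertices, and it does so from a constant fraction of all starting vertices. The bound holds for every rule that selects an improving neighbor, and its exponent is unchanged by any fixed amount of lookahead. The loss stays nearly constant during these steps and then falls by an arbitrarily large factor.

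## 1 Introduction

Shallow ReLU networks are among the few neural networks that we know how to train exactly. Once we decide which units are active on which examples, the remaining problem is convex. Trying every feasible decision gives the algorithm of Arora et al. (2018), which solves $O(N^{md})$ convex problems.

Matena and Raffel (2022) organized these decisions as the vertices of a zonotope. Their greedy local search (GLS) repeatedly moves to the adjacent vertex with the smallest optimal loss. A modified version, mGLS, takes the first improvement that it finds. These heuristics compared well with gradient descent on small problems. The authors showed that each step takes polynomial time and noted that they had no subexponential bound on the number of steps.

Hardness results for global optimization do not settle this question, since a local search may simply stop early at a poor vertex. A lower bound needs a dataset on which the search can always continue but can never take a shortcut. We construct such datasets and obtain the exact exponent.

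Our contributions are the following.

- We prove that the worst-case number of steps of GLS and mGLS is $\Theta(N^{md})$ for every fixed $m\ge1$ and $d\ge2$. The same holds for the expected number of steps from a uniformly random vertex.
- We show that neither a different selection rule, nor a neighborhood of any fixed radius, nor settling for a constant-factor approximation lowers the exponent of such a search.
- We obtain $2^{\Omega(N)}$ steps both for a single ReLU and for networks with two inputs.
- Our bounds hold on open sets of datasets, and hence in general position. We prove this stability directly, and give an example showing that general position alone does not make the optimal loss continuous.

## 2 Empirical Risk Minimization by Local Search

Let $\phi(t)=\max\{t,0\}$. We consider networks
$$f_W(x)=v_0+\sum_{j=1}^m v_j\,\phi(w_j(x)),$$
where $W=(w_1,\dots,w_m)$ is a tuple of affine functions on $\mathbb R^d$. As in the definition of GLS, the second layer is fixed. We assume $v_1,\dots,v_m\ne0$. After rescaling the $w_j$, we may take these weights to be $\pm1$. The loss $L(W)$ is the sum of squared errors on $N$ examples. Its normalization plays no role.

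A *vertex* is a pattern $A\in\{0,1\}^{m\times N}$ that records the signs of $w_j(x_i)$ for some $W$ with no zero preactivations. The corresponding weak inequalities define its *activation region*. Its *value* $V(A)$ is the minimum of $L$ over that region.

These patterns index the vertices of $\mathcal Z^m$, where $\mathcal Z$ is the zonotope generated by the vectors $(x_i,1)$. When the inputs are distinct, two vertices are adjacent exactly when they differ in one entry. The count of Cover (1965) gives, for $2\le d<N$,
$$|\operatorname{vert}(\mathcal Z^m)|\le\Big(2\sum_{i=0}^d\binom{N-1}{i}\Big)^m\le(4N/d)^{md}.\tag{1}$$

The *distance* between two patterns is the number of entries in which they differ. A *$\rho$-search* is a sequence of vertices $A_0,A_1,\dots$ in which each step covers distance at most $\rho$ and strictly decreases $V$. It ends only when no such step exists. The choice among improving steps is arbitrary and may use the whole dataset.

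With no cap on its iterations, GLS is a $1$-search. The only additional move available to mGLS flips all constraints that are tight at the current minimizer. It thus behaves as a $1$-search wherever no constraint is tight. None of these methods revisits a vertex, so (1) bounds their lengths.

## 3 Grids in the Zonotope

Our datasets make part of $\mathcal Z^m$ look like an $r$-dimensional grid, where $r=md$, and let us prescribe the values on that grid.

**Single Hidden Unit.** Place $d$ small clusters of examples on a hyperplane. A unit close to this hyperplane can cut each cluster at an independently chosen position, giving $d$ grid coordinates. We choose labels so that every cut has the same optimal loss, attained in the interior of its activation region. Displacing the examples of one cluster slightly toward the next then makes the two coordinates interact.

**Multiple Hidden Units.** Each unit receives its own hyperplane. The last cluster of unit $j$ lies on the active side of unit $j+1$, and displacing this cluster links the two units. The link uses up no coordinate, which is why the exponent is $md$.

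To describe the resulting values, let $u_1,\dots,u_r:\{0,\dots,n+1\}\to\mathbb R$ be strictly increasing. A *chain function* on $\{0,\dots,n+1\}^r$ has the form
$$F(a)=\sum_{k=1}^r\alpha_k(a_k)+\sum_{k=1}^{r-1}\beta_k(a_k)\,u_{k+1}(a_{k+1}),$$
with arbitrary functions $\alpha_k,\beta_k$. A *move* $a\to a'$ changes one coordinate by one. Given $\mu>0$, we call it *admissible* if $F(a')<F(a)+\mu$. We write $[n]=\{1,\dots,n\}$.

**Proposition 1.** *Let $m,n,\rho\ge1$, $d\ge2$, $r=md$ and $N\ge\rho(r(n+3)+3)$. There are strictly increasing $u_1,\dots,u_r$ and patterns $A(a),A^*(a)$, all distinct, with the following property. For every chain function $F$, every $\mu>0$ and every $\delta\in(0,1)$, there is a nonempty open set of datasets on which these statements hold for all $a,b\in[n]^r$.*

1. *$A(a)$ is a vertex with a unique minimizer, at which no constraint is tight. Moreover, $V(A(a))\ge(1-\delta)V(A(b))>0$.*
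2. *If $a\to b$ is a move with $F(b)\le F(a)-\mu$, then $A(b)$ is at distance $\rho$ from $A(a)$ and has smaller value.*
3. *If $a_1=n$, then $A^*(a)$ is a vertex at distance $\rho$ from $A(a)$, and $V(A^*(a))\le\delta V(A(b))$.*
4. *Any vertex of smaller value within distance $\rho$ of $A(a)$ is either $A(a')$ for an admissible move $a\to a'$, or $A^*(a)$ with $a_1=n$.*

The proof is in Appendices B and C. Although a chain function only couples consecutive coordinates, it can force every descending path to be very long.

**Lemma 2.** *Let $r\ge2$ and $n=3q$ with $q\ge7$. For any strictly increasing $u_1,\dots,u_r$, there are a chain function $F$ and a number $\mu>0$ such that:*

1. *Admissible moves from $[n]^r$ stay in $[n]^r$.*
2. *Every $a\in[n]^r$ with $a_1<n$ has a move that decreases $F$ by at least $\mu$.*
3. *From any $a\in[n]^r$ with $a_1\le3\lceil q/2\rceil$, reaching $a_1=n$ requires at least $(q-1)^r$ admissible moves.*

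*Proof sketch.* Every third position of coordinate $k$ is a pit that can be left only when coordinate $k+1$ is at a specified end of its range. The specified end alternates from pit to pit. One traversal of coordinate $k$, in either direction, thus forces $q-1$ traversals of coordinate $k+1$. Appendix A gives the full proof. ∎

## 4 Running Time of Local Search

### 4.1 Tight Bounds

**Theorem 3.** *Let $m,\rho\ge1$, $d\ge2$, $N\ge27\rho md$ and $\delta\in(0,1)$, and put*
$$B=\Big(\frac{N}{6\rho md}\Big)^{md}.$$
*There is a nonempty open set of datasets of $N$ examples in $\mathbb R^d$, each having at least $B$ vertices $A_0$ from which every $\rho$-search*

- *takes at least $B$ steps,*
- *satisfies $V(A_t)\ge(1-\delta)V(A_0)$ for all $t\le B$, and*
- *ends with value at most $\delta V(A_0)$.*

*For $\rho=1$, the same conclusions hold for mGLS.*

*Proof.* Let $r=md$, $q=\lfloor N/(3\rho r)\rfloor-2$ and $n=3q$. Then $q\ge7$, $N\ge\rho(r(n+3)+3)$ and $q-1\ge N/(6\rho r)$. Apply Proposition 1 to the function of Lemma 2. Start at any $A(a)$ with $a\in[n]^r$ and $a_1\le3\lceil q/2\rceil$. There are at least $n^r/2\ge B$ such vertices.

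By Proposition 1(4) and Lemma 2(1), the search follows admissible moves in $[n]^r$ until it steps to some $A^*(a)$ with $a_1=n$. It cannot end sooner. An improving step is supplied by Lemma 2(2) and Proposition 1(2) when $a_1<n$, and by Proposition 1(3) when $a_1=n$.

By Lemma 2(3), the search first makes at least $(q-1)^r\ge B$ moves in the grid. The bounds on the values are parts 1 and 3 of Proposition 1. No constraint is tight at any grid vertex, so the argument also covers mGLS. ∎

Comparing with (1), the search visits at least a $(24\rho m)^{-md}$ fraction of all vertices. The worst-case length is therefore $\Theta(N^{md})$ for fixed $m,d,\rho$. A search that is cut off after $B$ steps returns a loss at least $(1-\delta)/\delta$ times the one it would eventually have reached.

Taking $\rho=1$ with either $(m,d)=(1,\lfloor N/27\rfloor)$ or $(m,d)=(\lfloor N/54\rfloor,2)$ gives $2^{\Omega(N)}$ steps. The datasets can be taken rational and in general position, with bit size polynomial in $N$ and $\log(1/\delta)$. See Appendix C.7.

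### 4.2 Random Starting Vertices

**Corollary 4.** *Fix $m\ge1$ and $d\ge2$. There are datasets in general position on which GLS and mGLS, started at a uniformly random vertex, take $\Theta(N^{md})$ steps in expectation.*

*For $m=1$ and any $N\ge27d$, there are datasets in general position on which they take at least $(N/(6d))^d$ steps with probability at least $0.49$ when started from the pattern of standard Gaussian weights.*

*Proof.* Every nonempty open set contains a dataset in general position. The first claim follows from Theorem 3 and (1).

For the second, choose $w$ in the interior of the region of a starting vertex $A_0$ from Theorem 3. Its pattern is not constant, so $w$ is not constant. Invertible affine changes of the inputs preserve all vertices and values, so we may assume $w(x)=x_1$. Now stretch the first input coordinate by a factor tending to infinity. The probability that Gaussian weights produce $A_0$ tends to $1/2$. ∎

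### 4.3 Discontinuity in General Position

Matena and Raffel (2022, Theorem 1 and its proof) assert that the optimal loss is continuous at every dataset in general position. We do not use this assertion, because it fails for two units.

**Proposition 5.** *Let $d\ge3$, $m=2$ and $(v_0,v_1,v_2)=(0,1,-1)$. There is a dataset in general position with positive optimal loss that can be fit exactly after an arbitrarily small perturbation of its inputs.*

*Proof.* Consider
$$H_1=\{x_1=0,\ x_2<0\},\qquad H_2=\{x_2=0,\ x_1<0\},\qquad H_3=\{x_1=x_2>0\}.$$
Each set avoids the hyperplanes spanned by the other two. We can therefore choose $d$ points from each, one at a time, outside the affine hull of any $d$ or fewer earlier points. These $3d$ points are in general position.

The attainable prediction vectors form a finite union of polyhedral cones of dimension at most $2(d+1)<3d$. Choose labels outside this closed null set that are positive on $H_1$ and negative on $H_2$. The optimal loss is then positive.

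Move each point of $H_1\cup H_3$ by $\epsilon y_ie_1$, and each point of $H_2$ by $-\epsilon y_ie_2$. For all small $\epsilon>0$, the network $\phi(x_1/\epsilon)-\phi(x_2/\epsilon)$ fits every label. ∎

Our construction is stable because the least squares problems on its grid have full column rank and interior minimizers.

### 4.4 Relevance to Practice

The open sets in Theorem 3 are very small, so the theorem is consistent with fast convergence on typical data. It shows that a guarantee of fast convergence needs assumptions beyond genericity. We have also kept the entire second layer fixed, as in the stated GLS and mGLS algorithms. The experiments of Matena and Raffel additionally optimize the output bias, and our proof does not cover that variant.

## 5 Related Work

The zonotope description and both heuristics are due to Matena and Raffel (2022), building on Arora et al. (2018). Goel et al. (2021) prove hardness of training even a single ReLU. Froese et al. (2022) rule out $N^{o(d)}$-time global optimization under the Exponential Time Hypothesis, and Froese and Hertrich (2023) prove NP-hardness with two inputs. Our bound concerns a class of algorithms, but it is unconditional and determines the exponent in $m$ and $d$ jointly.

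Karhadkar et al. (2023) study which activation regions contain bad local minima. Tian and So (2023) study the complexity of testing stationarity. Neither work bounds the length of a search over regions.

Long improving paths go back to Klee and Minty (1972). Amenta and Ziegler (1999) explain many such examples as deformed products, and our slightly tilted grids are in that spirit. Schäffer and Yannakakis (1991) give local search problems in which every improving path from some start is exponentially long. Kaznatcheev et al. (2020) construct exponential ascents for objectives whose interactions form a path, and Kaznatcheev and van Marle (2024) treat steepest ascent at bounded pathwidth. In machine learning, exponential examples are known for $k$-means (Vattani, 2011) and regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012).

From this literature we borrow the idea of a slow variable that repeatedly resets a faster one of much smaller weight. Our contribution is a version that loses only a constant factor per coordinate under every selection rule, together with its realization in all $md$ degrees of freedom of the activation patterns.

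## 6 Conclusion

We determined the worst-case length of local search over the zonotope of a shallow ReLU network, up to a constant factor, for every fixed width and every fixed input dimension of at least two. It has the same order as exhaustive search, even in general position and from a uniformly random vertex.

Our construction needs two input dimensions, and the case $d=1$ with several units remains open. So do Gaussian initialization with several units and the smoothed running time under inverse-polynomial noise.

## A Proof of Lemma 2

### A.1 The Function

Rescale each $u_k$ affinely to an increasing function $\zeta_k$ with $\zeta_k(1)=-1$ and $\zeta_k(n)=1$. We abbreviate $\zeta_k(a_k)$ to $\zeta_k$. Let $g\le1$ be the smallest gap $\zeta_k(i+1)-\zeta_k(i)$ over all $k$ and $1\le i<n$. Put
$$c=g/5,\qquad \theta_k=c^{2(r-k)},\qquad \mu=c^{2r}.$$

Split $[n]$ into $q$ consecutive blocks of three. Let $\chi:[n]\to\{\pm1\}$ be constant on each block and alternate between blocks. Call the middle element of a block a *pit*, and let $I$ be the indicator function of the pits. Define $P_k:[n]\to\mathbb R$ by $P_k(1)=0$ and the following increments.

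- If $i$ is a pit, then $P_k(i\pm1)-P_k(i)=|\zeta_k(i\pm1)-\zeta_k(i)|$.
- Across a boundary between blocks, $P_k$ does not change.

On $[n]^r$, set
$$F(a)=-\zeta_1+\sum_{k=1}^{r-1}c^{k-1}\Big[P_k(a_k)+c\,\chi(a_k)\zeta_{k+1}-\theta_kI(a_k)\big(\chi(a_k)\zeta_{k+1}+1-g/2\big)\Big].$$
This has the form of a chain function. Extend it by setting $\beta_k=0$ at positions $0$ and $n+1$, and taking $\alpha_k$ large enough there that part 1 holds.

### A.2 The Effect of a Move

The *target* of coordinate $1$ is the end where $\zeta_1=1$. For $k>1$, the target of coordinate $k$ is the end where $\zeta_k=-\chi(a_{k-1})$. A coordinate is *settled* if it is at its target.

Consider a move of coordinate $k$ within $[n]^r$. Let $\Delta\in[g,2]$ be the absolute change in $\zeta_k$, and measure changes of $F$ in units of $c^{k-1}$. At most two summands change.

The first is summand $k-1$, or $-\zeta_1$ when $k=1$. It decreases if the move is toward the target and increases otherwise. Since $\theta_{k-1}/c=c\theta_k$, the magnitude of its change lies in
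$$[(1-c\theta_k)\Delta,\ \Delta].\tag{2}$$

The second, present when $k<r$, is summand $k$. On leaving a pit it changes by
$$\Delta+\theta_k\big(\chi(a_k)\zeta_{k+1}+1-g/2\big).\tag{3}$$
On entering a pit it changes by the negative of (3), which is negative. Across a block boundary it changes by at most $2c$.

**Blocked moves.** If coordinate $k+1$ is not settled, then $\chi(a_k)\zeta_{k+1}+1\ge g$. By (2) and (3), leaving a pit increases $F$ by at least $c^{k-1}\theta_kg/2\ge\mu$. Hence an admissible move out of a pit of coordinate $k<r$ requires coordinate $k+1$ to be settled.

**Available moves.** If $a_1<n$, some coordinate is not settled. Move the last such coordinate $k$ toward its target.

If $k<r$ and this leaves a pit, then coordinate $k+1$ is settled. The decrease, in our units, is at least
$$\theta_k(g/2-c\Delta)\ge\theta_kc/2.$$
In all other cases it is at least $(1-c)g-2c\ge2c$. After multiplication by $c^{k-1}$, both bounds are at least $\mu$. This proves part 2.

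### A.3 Counting Moves

A *traversal* of coordinate $k$ is a segment of a path during which that coordinate goes from one end of $[n]$ to the other. For $k<r$, mark the first time it leaves each pit in the direction of travel. These $q$ moves occur in order, and at them coordinate $k+1$ is at alternating ends. The traversal therefore contains $q-1$ disjoint traversals of coordinate $k+1$.

A traversal of coordinate $r$ takes at least $n-1$ moves. By induction, a traversal of coordinate $2$ takes at least $(n-1)(q-1)^{r-2}$ moves.

In part 3, coordinate $1$ must pass the last $\lfloor q/2\rfloor$ pits. The path therefore has length at least
$$(\lfloor q/2\rfloor-1)(3q-1)(q-1)^{r-2}\ge(q-1)^r,$$
where we used $3(\lfloor q/2\rfloor-1)\ge q-1$ for $q\ge7$. ∎

## B A Cluster with Equally Good Cuts

A cluster has thresholds $t_i$ and labels $y_i$ for $0\le i\le n+2$. In *cut* $a\in\{0,\dots,n+1\}$, the examples $i\le a$ are active, and the loss is
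$$\sum_{i\le a}(u-t_i+\lambda-y_i)^2+\sum_{i>a}(\lambda-y_i)^2.\tag{4}$$
In a *plain* cluster, $\lambda=0$ and only $u$ varies. In a *shared* cluster, both vary. In either case (4) has a unique minimizer $(u(a),\nu_a)$. Let $s(a)\in\mathbb R^{n+3}$ be its vector of residuals, the quantities that are squared in (4).

**Lemma 6.** *For either type of cluster, thresholds and labels can be chosen so that:*

1. *The minimum of (4) is positive and independent of $a$.*
2. *$t_a+2/5\le u(a)\le t_{a+1}-1/2$ for every cut $a$.*
3. *Up to an additive constant, every function on $\{0,\dots,n+1\}$ equals $a\mapsto\langle s(a),b\rangle$ for some $b\in\mathbb R^{n+3}$. The same is true of $a\mapsto\sum_{i\le a}s_i(a)b_i$.*

*Proof.* The optimal offset $\nu_a$ is zero in the plain case and is the mean of $y_{a+1},\dots,y_{n+2}$ in the shared case. Put $y_{n+2}=0$. For $a=n+1,\dots,1$, define
$$y_a=\begin{cases}\sqrt{a(a+1)}&\text{in a plain cluster},\\[2pt] \nu_a+\sqrt{a(a+1)\frac{n+3-a}{n+2-a}}&\text{in a shared cluster}.\end{cases}$$
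In both cases,
$$(y_a-\nu_{a-1})(y_a-\nu_a)=a(a+1),\qquad y_a-\nu_{a-1}\le\sqrt{a(a+1)}\le y_a-\nu_a.\tag{5}$$
Set $t_a=2a-y_a$ for $1\le a\le n+1$. Finally, set $y_0=1+\nu_0$, $t_0=-y_0$ and $t_{n+2}=n+2$.

Since $t_i+y_i=2i$ for $i\le n+1$, the optimal value of $u+\lambda$ in cut $a$ is $a$. Thus
$$u(a)=a-\nu_a,\qquad s_i(a)=\begin{cases}a-2i&i\le a,\\ \nu_a-y_i&i>a.\end{cases}$$

Adding a number $y$ to a list increases its sum of squared deviations by $(y-\text{old mean})(y-\text{new mean})$. Passing from cut $a-1$ to cut $a$ therefore increases the first sum in (4) by $a(a+1)$. For either type, it decreases the second by $(y_a-\nu_{a-1})(y_a-\nu_a)$. These changes cancel by (5), and $s(1)\ne0$. This proves part 1.

For $1\le a\le n+1$, (5) also gives
$$t_a-u(a-1)=a+1-(y_a-\nu_{a-1})\ge\tfrac12,\qquad u(a)-t_a=y_a-\nu_a-a\ge\sqrt2-1.$$
The two remaining margins, $u(0)-t_0$ and $t_{n+2}-u(n+1)$, equal $1$. This proves part 2.

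The vector $s(a)-s(a-1)$ equals $1$ in positions $i<a$ and equals $1-(t_a-u(a-1))$ in position $a$. Taking differences of consecutive entries produces a triangular matrix with diagonal entries of magnitude at least $1/2$. These $n+1$ vectors are therefore independent, so all increments of $\langle s(a),b\rangle$ can be prescribed.

For the last claim, the sums $\sum_{i\le a}(a-2i)b_i$ vanish at $a=0$. For $a\ge1$, they form a triangular system in $b_1,\dots,b_{n+1}$ with diagonal entries $-a$. ∎

## C Proof of Proposition 1

We choose four parameters in the following order: a small $\kappa\in(0,1)$, a large $Y$, a small $\epsilon>0$ and a large $T$. An implied constant in an estimate for one parameter may depend on all earlier choices.

### C.1 Positions of the Clusters

For $1\le j\le m$, let $\omega_j=j-3/4$ and
$$h_j(x)=2\omega_jx_1-x_2-\omega_j^2+9/16.$$
For $0\le j\le m$, let $o_j=(j,j^2,0,\dots,0)$. The $d$ clusters *owned* by unit $j$ have centers
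$$p_{j,1}=(\omega_j,\ \omega_j^2+9/16,\ 0,\dots,0),\qquad p_{j,l}=p_{j,1}+e_{l+1}\ \ (1<l<d),\qquad p_{j,d}=o_j.$$
Direct calculation gives
$$h_j(o_{j'})=9/16-(j'-\omega_j)^2,\qquad h_j(p_{j',l})=-(j-j')^2\quad(l<d).$$
Thus $h_j$ vanishes at its own centers, equals $1/2$ at $o_{j-1}$, and is negative at all the other listed points. The points $o_{j-1},p_{j,1},\dots,p_{j,d}$ are affinely independent. Comparing coordinates also gives, for $j<m$,
$$p_{j,1}-o_j=5p_{j+1,1}-2o_{j+1}-3o_j.\tag{6}$$

Index cluster $(j,l)$ by $k=(j-1)d+l$ and write $p_k=p_{j,l}$. Whenever $k$ is given, $j$ and $l$ refer to this decomposition. Cluster $k$ is shared if $l=d$ and $j<m$, and is plain otherwise.

Let $t_{k,i}$, $y_{k,i}$, $u_k$ and $s^k$ be the quantities of Lemma 6 for that type. Each $u_k$ is strictly increasing by part 2 of the lemma. Define a scale and a direction for each cluster by
$$\sigma_k=\begin{cases}\kappa^{-j}&l=1,\\1&l>1,\end{cases}\qquad \xi_k=\begin{cases}p_{k+1}-p_k&l<d,\\p_{j,1}-o_j&l=d.\end{cases}$$
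Each $\xi_k$ is parallel to the hyperplane $h_j=0$.

### C.2 The Limiting Loss

We will write the first layer as $w_j=Th_j+z_j$. We first describe the loss as a function of $z=(z_1,\dots,z_m)$ in the limit $T\to\infty$.

For vectors $b_k,\gamma_k\in\mathbb R^{n+3}$ to be chosen, put
$$x_{k,i}=p_k+\epsilon b_{k,i}\xi_k,\qquad \pi_{k,i}(z)=z_j(x_{k,i})-\sigma_kt_{k,i}.$$
Let $\lambda_{k,i}(z)=v_jv_{j+1}z_{j+1}(x_{k,i})$ for a shared cluster, and let it be zero for a plain one. Put $N_0=N-\rho(r(n+3)+1)\ge2\rho$. For $a\in\{0,\dots,n+1\}^r$, define
$$Q_a(z)=\frac{N_0}{\rho}z_1(o_0)^2+\sum_{k,i}\Big(\mathbf 1_{i\le a_k}\pi_{k,i}(z)+\lambda_{k,i}(z)-\sigma_ky_{k,i}-\epsilon\gamma_{k,i}\Big)^2.$$

The values $z_j(o_{j-1})$ and $z_j(p_{j,l})$ are coordinates on the space of all $z$. At $\epsilon=0$, the function $Q_a$ splits into its first term and $r$ scaled copies of (4), all in disjoint coordinates. It therefore has a positive definite Hessian. Its minimizer $z^a$ satisfies
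$$z^a_j(p_k)=\sigma_ku_k(a_k),$$
has residual vector $\sigma_ks^k(a_k)$ on cluster $k$, and attains a value $V_0>0$ independent of $a$. At $z^a$, Lemma 6(2) gives $\pi_{k,i}\ge2/5$ for $i\le a_k$ and $\pi_{k,i}\le-1/2$ for $i>a_k$.

### C.3 Prescribing the Values

Since the Hessian is invertible and the gradient vanishes at $z^a$, the first derivative of $\min Q_a$ in $\epsilon$ can be computed with $z=z^a$ held fixed. Hence
$$\min Q_a=V_0+2\epsilon\Phi(a)+O(\epsilon^2),$$
where
$$\Phi(a)=\sum_k\sigma_k\Big[\Big(\sum_{i\le a_k}s^k_i(a_k)b_{k,i}\Big)\partial_{\xi_k}z_j^a+\mathbf 1_{k\text{ shared}}\,v_jv_{j+1}\langle s^k(a_k),b_k\rangle\,\partial_{\xi_k}z^a_{j+1}-\langle s^k(a_k),\gamma_k\rangle\Big].$$
Here $\partial_\xi$ is the directional derivative. Call a function of $a$ *separable* if it is a sum of functions of single coordinates. Set $b_r=0$ and choose the other $b_k$ as follows.

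**Within a unit.** If $l<d$, then
$$\partial_{\xi_k}z_j^a=\sigma_{k+1}u_{k+1}(a_{k+1})-\sigma_ku_k(a_k).$$
By Lemma 6(3), choose $b_k$ so that
$$\sigma_k\sigma_{k+1}\sum_{i\le a_k}s_i^k(a_k)b_{k,i}=\beta_k(a_k)+\text{const}.$$
Summand $k$ of $\Phi$ is then $\beta_k(a_k)u_{k+1}(a_{k+1})$ plus a separable function.

**Between units.** If cluster $k$ is shared, then $\sigma_k=1$ and $\sigma_{k+1}=\kappa^{-j-1}$. By (6),
$$\begin{aligned}\partial_{\xi_k}z^a_{j+1}&=5\sigma_{k+1}u_{k+1}(a_{k+1})-2u_{k+d}(a_{k+d})-3z^a_{j+1}(o_j),\\ \partial_{\xi_k}z^a_j&=\kappa\sigma_{k+1}u_{k-d+1}(a_{k-d+1})-u_k(a_k).\end{aligned}$$
Up to sign, $z^a_{j+1}(o_j)$ is the optimal offset of cluster $k$, which does not depend on $\kappa$. Choose $b_k^\circ$, independently of $\kappa$, so that
$$5v_jv_{j+1}\langle s^k(a_k),b_k^\circ\rangle=\beta_k(a_k)+\text{const},$$
and put $b_k=b_k^\circ/\sigma_{k+1}$. Summand $k$ is then $\beta_k(a_k)u_{k+1}(a_{k+1})$, plus a separable function, plus $O(\kappa)$.

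Finally, Lemma 6(3) lets us choose the $\gamma_k$ so that the total separable part is $\sum_k\alpha_k(a_k)$ up to a constant. Thus $\Phi=F+\text{const}+O(\kappa)$. Choose $\kappa$ so that this error is at most $\mu/8$. For all sufficiently small $\epsilon$, there is then a number $C_\epsilon$ with
$$\big|\min Q_a-C_\epsilon-2\epsilon F(a)\big|\le\epsilon\mu/2\qquad\text{for all }a\in\{0,\dots,n+1\}^r.\tag{7}$$
We also require $\kappa(M+1)\le1/8$, where $M=\max_{k,i}|t_{k,i}|$.

### C.4 The Exit Example

One further example produces the final drop in the loss. Let $\tau$ be the midpoint of $u_1(n)$ and $t_{1,n+1}$, so that it is at least $1/4$ away from both. Put
$$x_*=(1+Y)p_1-Yp_d,\qquad t_*=(1+Y)\tau/\kappa,\qquad \pi_*(z)=z_1(x_*)-t_*.$$
We have $h_1(x_*)=0$. For $j>1$,
$$h_j(x)-h_1(x)=(j-1)(2x_1-\omega_j-\omega_1).$$
The first coordinate of $x_*$ is less than $\omega_1$, so $h_j(x_*)<0$ for $j>1$. Moreover,
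$$\frac{\kappa\,\pi_*(z)}{1+Y}=\kappa z_1(p_1)-\tau-\frac{\kappa Y}{1+Y}z_1(p_d).\tag{8}$$
For $a\in[n]^r$, the right side is at most $-1/8$ at $z^a$.

When $a_1=n$, obtain $\tilde z^a$ from $z^a$ by changing only the coordinate $z_1(p_1)$ so that $\pi_*=Y$. By (8),
$$|\kappa\tilde z^a_1(p_1)-\tau|\le\kappa(M+1)\le1/8.$$
At $\epsilon=0$, all the $\pi_{k,i}$ therefore keep the strict signs of the cuts $a$. Also, $Q_a(\tilde z^a)\le V_1$ for some $V_1$ independent of $a$ and $Y$. Fix $Y$ with $\delta Y^2\ge V_1+1$.

### C.5 The Dataset

The dataset consists of the following $N$ examples.

- **Cluster examples.** For each $(k,i)$, take $\rho$ copies of the input $x=x_{k,i}+(\sigma_kt_{k,i}/T)e_2$. Their label is $v_0+v_j(\sigma_ky_{k,i}+\epsilon\gamma_{k,i})$, with $v_{j+1}Th_{j+1}(x)$ added if the cluster is shared.
- **Exit examples.** Take $\rho$ copies of $x_*+(t_*/T)e_2$ with label $v_0+v_1Y$. They are owned by unit $1$.
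- **Anchors.** Take $N_0$ copies of $o_0$ with label $v_0+v_1T/2$. They have no owner.

We call each set of $\rho$ copies in the first two items a *group*. Our open set consists of all datasets in which each input and label is within distance less than $T^{-2}$ of the one just specified. The estimates below are uniform over this set.

Define $A(a)$ as follows. Example $(k,i)$ is active for its owner exactly when $i\le a_k$. Shared cluster $jd$ is active for unit $j+1$, and the anchors are active for unit $1$. All other entries are zero. To obtain $A^*(a)$, also activate the exit examples for unit $1$. The distance claims in Proposition 1 are immediate.

Substitute $w_j=Th_j+z_j$. Since $h_j(x+te_2)=h_j(x)-t$, we have two facts.

**(F1)** On any fixed bounded set of $z$, the preactivation of an example's owner is $\pi_{k,i}(z)+O(1/T)$ or $\pi_*(z)+O(1/T)$. For every other pair of a unit and an example, $h_j$ is bounded away from zero when $\epsilon$ is small. For large $T$, that preactivation has the sign prescribed by $A(a)$.

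**(F2)** If an example has its pattern from $A(a)$, its prediction error is an affine function of $z$. Up to sign and $O(1/T)$ errors in the coefficients, this function is the corresponding residual in $Q_a$, or the constant $Y$ for an exit example. The terms of order $T$ cancel against the labels.

By (F2), the quadratic that represents $L/\rho$ on the region of $A(a)$ has coefficients within $O(1/T)$ of those of $Y^2+Q_a$. Its unique unconstrained minimizer is $z^a+O(\epsilon)+O(1/T)$. For $a\in[n]^r$, this point satisfies every constraint strictly, by (F1) and the margins in C.2 and C.4. Therefore $A(a)$ is a vertex and
$$V(A(a))/\rho=Y^2+\min Q_a+O(1/T).\tag{9}$$

The right side is $Y^2+V_0+O(\epsilon)+O(1/T)$, which proves part 1 of the proposition. Combining (7) and (9) proves part 2.

If $a_1=n$, the point $\tilde z^a$ strictly realizes $A^*(a)$. At this point,
$$L/\rho\le V_1+O(\epsilon)+O(1/T)\le\delta Y^2.$$
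Since $V_0>0$, the values in (9) exceed $Y^2$. This proves part 3.

### C.6 There Are No Other Improving Neighbors

Let $a\in[n]^r$. Suppose that a vertex $A'$ within distance $\rho$ of $A(a)$ has smaller value, and let $z$ be a minimizer in its region.

We first bound $z$. The two patterns agree on all but at most $\rho$ examples. In $A(a)$, every cluster has at least $2\rho$ examples that are active for its owner and at least $2\rho$ that are not. There are also at least $2\rho$ anchors. The examples on which the patterns agree thus include an anchor, as well as an active and an inactive example from every cluster.

At $\epsilon=0$, the corresponding terms of $Q_a$ already have a positive definite Hessian. By (F2), (9) and the assumption on $V(A')$, it follows that $\|z\|\le R$. Here $R$ can be chosen independently of all sufficiently small $\epsilon$ and all sufficiently large $T$, and uniformly over the finitely many pairs $(a,A')$.

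We may now apply (F1). It shows that $A'$ differs from $A(a)$ only in entries belonging to owners. Shrink $\epsilon$ so that, on the ball of radius $R$, every $\pi_{k,i}$ is within $1/10$ of its value at $\epsilon=0$. Lemma 6(2) then gives
$$\pi_{k,i}-\pi_{k,i+1}\ge1/2\tag{10}$$
throughout the ball. Since at most $\rho$ entries are flipped, there are three cases.

**No group is flipped completely.** Each group retains a copy with its original sign. By (F1), all the $\pi_{k,i}(z)$ and $\pi_*(z)$ satisfy the sign conditions of $A(a)$ up to $O(1/T)$. Consequently,
$$V(A')/\rho=Y^2+Q_a(z)+O(1/T).$$
Some group contains copies of both signs, so its function $\pi$ is $O(1/T)$ at $z$. That function is bounded away from zero at the minimizer of $Q_a$. Strong convexity therefore bounds $Q_a(z)-\min Q_a$ below by a positive number independent of $T$. By (9), this contradicts $V(A')<V(A(a))$ for large $T$.

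**Exactly one cluster group is flipped.** By (10) and (F1), the active examples of that cluster still form an initial segment. Hence $A'=A(a')$ for a move $a\to a'$. By (F2),
$$V(A')/\rho\ge Y^2+\min Q_{a'}-O(1/T).$$
If the move were not admissible, (7) would give $\min Q_{a'}\ge\min Q_a+\epsilon\mu$. This again contradicts $V(A')<V(A(a))$ for large $T$.

**Exactly the exit group is flipped.** Then $A'=A^*(a)$ and $\pi_*(z)\ge-O(1/T)$. Suppose $a_1<n$. Example $(1,n)$ is inactive and example $(d,0)$ is active, so
$$\kappa z_1(p_1)\le t_{1,n}+\tfrac1{10}+O(1/T)<u_1(n),\qquad z_1(p_d)\ge-M-1.$$
The right side of (8) is then at most $-1/8$, a contradiction. Hence $a_1=n$.

This proves part 4 and completes the proof of Proposition 1. ∎

### C.7 Size of the Numbers

Take $v_0=0$, $v_j=\pm1$, and the function $F$ of Appendix A. The quantities in Lemma 6 are polynomially bounded in $n$, and consecutive values of $u_k$ differ by at least $9/10$. Thus $1/g$ and the coefficients of $F$ can be bounded by $\operatorname{poly}(N)$, and $\log(1/\mu)=\operatorname{poly}(N)$.

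The triangular systems in Lemma 6 have polynomially bounded entries and diagonal entries of magnitude at least $1/2$. Their inverses therefore have norm at most $2^{\operatorname{poly}(N)}$. The same bound holds for the rational change of coordinates in C.2 and its inverse. In these coordinates, every Hessian used above is block diagonal at $\epsilon=0$, with blocks of size at most two and least eigenvalue $\Omega(1/\rho)$.

It follows that each of $\log(1/\kappa)$, $\log Y$, $\log(1/\epsilon)$ and $\log T$ can be bounded by a polynomial in $N$, $\log(1/\delta)$ and the preceding logarithms. There are only four choices, so $\log T=\operatorname{poly}(N,\log(1/\delta))$.

General position is the nonvanishing of a nonzero polynomial in the inputs, namely the product of all maximal minors of the homogeneous data matrix. Its degree is at most $d2^N$. It cannot vanish on an entire product grid with more than $d2^N$ values per coordinate. Our open set contains such a grid of rational datasets with bit size $\operatorname{poly}(N,\log(1/\delta))$, and hence one such dataset in general position. ∎
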